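# Adversarial bandits under a speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that has to travel cannot try an arbitrary action in each round. We study adversarial bandits with Lipschitz losses when consecutive actions must lie within distance $v$ of each other. We determine the minimax regret over $T$ rounds on every compact geodesic space and every finite connected graph, up to universal constants and powers of $\log T$. On $[0,1]^d$ it is $T^{(d+1)/(d+2)}+T(vT)^{-1/\max(3,d+1)}$. For a learner walking on a graph with $k$ vertices and independence number $\alpha$, it is $\sqrt{kT}+(\alpha-1)^{1/3}T^{2/3}$, whatever the diameter. Both rates are capped at $T$. The strategy runs exponential weights along a Markov chain with few slow modes. It also gives the minimax regret for arbitrary bounded symmetric switching costs, which was known only under the triangle inequality.

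## 1. Introduction

Bandit problems are the standard model of sequential decisions with partial feedback. Their adversarial version is well understood for finitely many actions (Auer et al., 2002) and for Lipschitz losses on a continuum (Kleinberg, 2004). This theory lets the learner jump to any action at any time. Many learners cannot do so: a mobile sensor has to travel, a power plant has a ramp rate, and a price may be revised only by small amounts.

We first fix the model. Let $(\mathcal X,\rho)$ be a compact metric space, $v\in(0,1]$ a speed, and $T\ge2$ a horizon. An adversary chooses in advance $1$-Lipschitz functions $f_1,\dots,f_T:\mathcal X\to[0,1]$. In round $t$, the learner picks a possibly random point $X_t$ and observes only $f_t(X_t)$. The first point is free, and the others must satisfy
$$\rho(X_{t-1},X_t)\le v .$$
The minimax regret is
$$R_T^\star=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}\Big\{\mathbb E\sum_{t=1}^Tf_t(X_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\Big\}.$$
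Our only assumption is that the learner can head for any point at full speed.

**(G)** If $\rho(x,y)>v$, there is $z\in\mathcal X$ with $\rho(x,z)=v$ and $\rho(z,y)=\rho(x,y)-v$.

This holds for all $v$ in geodesic spaces, such as convex bodies and compact connected Riemannian manifolds. It also holds with $v=1$ on the vertex set of a finite connected graph. There, the learner stays put or crosses one edge per round, and every $[0,1]$-valued loss is allowed.

The closest earlier work charges a fee for moving instead of limiting the speed. With $k$ actions and a unit fee, the minimax regret is $k^{1/3}T^{2/3}$ up to logarithms (Arora et al., 2012a; Dekel et al., 2014a; see Gan, 2026, for the logarithmic factor). Koren et al. (2017a,b) extend this to fees given by a metric, using a tree approximation of that metric. Their learner moves little on average, but it makes long jumps and observes the loss at its destination at once.

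Hard constraints on moves have been studied for stochastic losses (Ortner, 2010; Zhang et al., 2023). For adversarial losses, a walk on a graph is a special case of a deterministic Markov decision process (Arora et al., 2012b). In that more general model, which has a richer benchmark, Dekel and Hazan (2013) obtain $T^{2/3}$ times a polynomial in the size of the graph.

To our knowledge, the dependence of $R_T^\star$ on the geometry and on the speed has remained open. Playing in blocks, as in Arora et al. (2012a), and travelling between blocks gives $(kD)^{1/3}T^{2/3}$ on a graph of diameter $D$, and $T(vT)^{-1/(d+3)}$ on $[0,1]^d$. We will see that both bounds can be polynomially loose. There are two obstacles to doing better. The loss incurred in transit is roughly quadratic in the length of the trip, and it vanishes for short trips, so it is not a metric. Moreover, the feedback from the destination is missing until the learner arrives.

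The paper proceeds as follows.

1. Section 2 gives a formula for $R_T^\star$ in terms of packing numbers, valid under (G) alone, and evaluates it on cubes and graphs.
2. Section 3 analyzes exponential weights when the actions follow a Markov chain. The bound involves only independence numbers of the graphs along which the chain moves.
3. Section 4 turns this chain into a strategy that obeys the speed limit, and shows that no strategy does substantially better.
4. Section 5 removes the triangle inequality from the characterization of Koren et al. (2017b).

Theorems 1 and 5 are proved in the text, and the other statements in the Appendix.

## 2. Minimax analysis on a metric space

Call a set *$r$-separated* if its pairwise distances all exceed $r$. Let $M(r)+1$ be the largest size of an $r$-separated subset of $\mathcal X$. Thus $M(r)=0$ exactly when $r\ge\operatorname{diam}\mathcal X$. For $\delta>0$, put
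$$c(\delta)=(\delta\wedge1)\Big(1+\frac\delta v\Big).$$
A learner heading for a point at distance $v+\delta$ spends $\lceil\delta/v\rceil$ rounds short of it, and $c(\delta)$ bounds the resulting extra loss. Define
$$\Psi=\sup_{\delta>0}\ \min\Big\{(\delta\wedge1)T,\ \ \sqrt{M(\delta)T}+\big(c(\delta)M(v+\delta)\big)^{1/3}T^{2/3}\Big\}.\tag{1}$$
Throughout, $\ell=\lfloor\log_2T\rfloor+1$.

**Theorem 1.** *Under (G),*
$$\frac{\Psi}{1536\,\ell^{3/2}}\le R_T^\star\le117\,\ell^{3/2}\,\Psi .$$

No doubling condition is needed, and neither the diameter nor the speed enters the logarithms. We write $a\approx b$ if $a/b$ lies between $1/(C\ell^{3/2})$ and $C\ell^{3/2}$ for a universal constant $C$.

**Corollary 2 (Cubes).** *Let $\mathcal X=[0,1]^d$ with the supremum norm, and let $v\le1/2$. Then*
$$R_T^\star\approx\min\Big\{T,\ \ T^{\frac{d+1}{d+2}}+T(vT)^{-\frac1{\max(3,\,d+1)}}\Big\}.$$

The term $T^{(d+1)/(d+2)}$ is the rate without a speed limit. For $d\ge2$, the other term exceeds it exactly when $v<T^{-1/(d+2)}$. For $d=1$ there is no such threshold, and the regret is $v^{-1/3}T^{2/3}$.

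Dimension two is critical for the following reason. Trips of length $r\gg v$ enter (1) through $r^2M(r)\asymp r^{2-d}$, the sum of the squared edge lengths of a tour of the $r$-grid. The longest trips dominate when $d<2$, and the shortest relevant ones dominate when $d>2$.

**Corollary 3 (Graphs).** *For a learner walking on a connected graph with $k\ge2$ vertices and independence number $\alpha$, against arbitrary losses in $[0,1]$,*
$$R_T^\star\approx\min\Big\{T,\ \ \sqrt{kT}+(\alpha-1)^{1/3}T^{2/3}\Big\}.$$

In particular, a path is no harder than a star. For $T\ge k$, both have regret $k^{1/3}T^{2/3}$, whereas playing in blocks gives $k^{2/3}T^{2/3}$ on the path. Two cliques joined by an edge have regret $\sqrt{kT}+T^{2/3}$.

The independence number is familiar from problems where a graph provides side observations (Mannor and Shamir, 2011; Rangi and Franceschetti, 2019). Here the graph provides none and only restricts the moves.

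## 3. A general result on exploration by Markov chains

In this section there is no metric. We want to sample from a given distribution by moving along a graph, without revisiting the same vertex too often. A partition into cliques would serve this purpose, but graphs with independence number two may need arbitrarily many cliques. The next lemma avoids partitions.

**Lemma 4.** *Let $H$ be a graph on a finite set $V$, with independence number $\alpha$, and let $p$ be a probability vector with positive entries. There is a transition matrix $P=P_{H,p}$, reversible with respect to $p$, that either stays put or follows an edge of $H$, and that satisfies $\operatorname{tr}(P^2)\le\alpha$.*

Hence at most $4\alpha$ eigenvalues of $P$ exceed $1/2$, for any $p$. The matrix comes from a symmetric version of the scaling of Sinkhorn (1964), and is the maximum entropy chain studied by George et al. (2019). The trace bound uses the weighted Caro–Wei inequality, as in Mannor and Shamir (2011).

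Now let $|V|=k\ge2$. Fix graphs $H_0,\dots,H_J$ on $V$ with independence numbers $\alpha_0,\dots,\alpha_J$, where $H_J$ is complete. Fix rates $w_0\ge\dots\ge w_J>0$ with $w=\sum_jw_j\le1$, and put
$$\Lambda=\frac{2k}{w_0}+8\sum_{j<J}\frac{\alpha_j}{w_{j+1}},\qquad s=\Big\lceil\frac2{w_J}\Big\rceil,\qquad\eta=\frac14\sqrt{\frac{\log k}{\Lambda T}} .$$
Let $\xi_1=J$. Let $\xi_2,\xi_3,\dots$ be independent *levels*, equal to $j$ with probability $w_j$ and to $\varnothing$ with probability $1-w$. Write $\tau_t=\max\{u\le t:\xi_u=J\}$.

Feedback is used only in rounds where an indicator $Z_t\in\{0,1\}$ equals one. We require the following.

**(Z)** $Z_t$ is a function of $(\xi_u)_{t-s<u\le t}$, it vanishes unless $\tau_t>t-s$, and $\pi_t:=\mathbb P(Z_t=1)\ge1/2$.

In round $t$, the procedure selects a point $Y_t\in V$ in three steps.

1. Compute the probability vector $q_t(a)\propto\exp\big(-\eta\sum_{u<t}\hat f_u(a)\big)$.
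2. If $\xi_t=J$, set $p_t=q_t$ and draw $Y_t$ from $p_t$. Otherwise set $p_t=p_{t-1}$. In that case, draw $Y_t$ from $P_{H_j,p_t}(Y_{t-1},\cdot)$ if $\xi_t=j$, and set $Y_t=Y_{t-1}$ if $\xi_t=\varnothing$.
3. Set
$$\hat f_t(a)=\frac{Z_t\,\mathbf 1\{Y_t=a\}\,f_t(a)}{\pi_t\,p_t(a)} .$$

Several ingredients have precedents. Resampling at several rates is used by Koren et al. (2017a,b), randomizing the rounds without feedback by Dekel et al. (2014b), and the stability of exponential weights under delay by Cesa-Bianchi et al. (2016). What allows us to keep the ordinary importance-weighted estimator is that the price of correlated actions is the trace of a resolvent. This trace is a version of Kemeny's constant, which is also a design criterion for patrolling (Patel et al., 2015).

**Theorem 5.** *Under (Z), for all $f_1,\dots,f_T:V\to[0,1]$,*
$$\mathbb E\sum_{t=1}^Tf_t(Y_t)-\min_{a\in V}\sum_{t=1}^Tf_t(a)\le7\sqrt{\Lambda T\log k}.$$

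**Proof.** We may assume $\Lambda\log k\le T/4$, since otherwise the bound exceeds $T$. We have $s\le3/w_J$ and $\Lambda\ge4/w_J$. Therefore $s\le3\Lambda/4$ and $\eta s\le1/8$.

*The law of $Y_t$.* Condition on all the levels and on the points drawn before $\tau_t$. Then $p_t$ is fixed, $Y_{\tau_t}$ has law $p_t$, and each later transition up to time $t$ preserves $p_t$. So $Y_t$ has conditional law $p_t$, and
$$\mathbb E\hat f_t(a)=f_t(a),\qquad\mathbb Ef_t(Y_t)=\mathbb E\langle p_t,f_t\rangle,\qquad\mathbb E\langle p_t,\hat f_t\rangle=\frac{\mathbb E[Z_t\langle p_t,f_t\rangle]}{\pi_t}.\tag{2}$$

*Stability.* We show by induction on $t$ that
$$q_t\le2p_t\ \text{ when }Z_t=1,\qquad\text{and}\qquad(1-4\eta)q_{t+1}\le q_t.\tag{3}$$
If $Z_t=1$, then $t-\tau_t<s$, and the earlier instances of (3) give
$$p_t=q_{\tau_t}\ge(1-4\eta s)q_t\ge q_t/2 .$$
Thus $\langle q_t,\hat f_t\rangle\le4$, which is also true when $Z_t=0$. It follows that $q_{t+1}\le q_t/\langle q_t,e^{-\eta\hat f_t}\rangle\le q_t/(1-4\eta)$, proving (3).

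By (3), $|\langle q_u-q_{u'},f_t\rangle|\le4\eta|u-u'|$ for all $u,u'$. Let $t'=\max(1,t-s+1)$. By (Z), $Z_t$ is independent of $q_{t'}$, so
$$\mathbb E\langle q_{t'},f_t\rangle=\mathbb E[Z_t\langle q_{t'},f_t\rangle]/\pi_t .$$
Replace $q_{t'}$ by $p_t=q_{\tau_t}$ on both sides. The right side changes by at most $4\eta s$, because $|\tau_t-t'|\le s$ when $Z_t=1$. The left side changes by at most $4\eta(s+\mathbb E[t-\tau_t])\le6\eta s$, because $\mathbb E[t-\tau_t]\le1/w_J\le s/2$. With (2), this gives
$$\mathbb Ef_t(Y_t)\le\mathbb E\langle p_t,\hat f_t\rangle+10\eta s.\tag{4}$$

*Reduction to return probabilities.* The standard inequality for exponential weights with nonnegative losses states that, for each $a\in V$,
$$\sum_t\langle q_t,\hat f_t\rangle-\sum_t\hat f_t(a)\le\frac{\log k}\eta+\frac\eta2\sum_t\langle q_t,\hat f_t^2\rangle .$$
By (3), $\langle q_t,\hat f_t^2\rangle\le2\langle p_t,\hat f_t^2\rangle$. Since the normalizing factor of each update is at most one, we also have, coordinatewise,
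$$q_t\ge p_t\exp\Big(-\eta\sum_{u=\tau_t}^{t-1}\hat f_u\Big)\ge p_t\Big(1-\eta\sum_{u=\tau_t}^{t-1}\hat f_u\Big).$$
Finally, for $\tau_t\le u\le t$ we have $p_u=p_t$, and so $\langle p_t,\hat f_u\hat f_t\rangle\le4\cdot\mathbf 1\{Y_u=Y_t\}/p_u(Y_u)$. Combining these facts,
$$\sum_t\langle p_t,\hat f_t\rangle-\sum_t\hat f_t(a)\le\frac{\log k}\eta+4\eta\sum_{u=1}^T\sum_{t=u}^T\frac{\mathbf 1\{\tau_t\le u,\ Y_t=Y_u\}}{p_u(Y_u)}.\tag{5}$$

Let
$$K_p=(1-w)I+\sum_{j<J}w_jP_{H_j,p}.$$
This matrix is nonnegative, with row sums $1-w_J<1$. Given the first $u$ rounds, the event in (5) has probability $K_{p_u}^{t-u}(Y_u,Y_u)$. Given $p_u$, the point $Y_u$ has law $p_u$. The inner sum in (5) therefore has expectation at most
$$\mathbb E\sum_{m\ge0}\operatorname{tr}K_{p_u}^m=\mathbb E\operatorname{tr}(I-K_{p_u})^{-1}.$$

*The trace.* For any $p$,
$$I-K_p=w_JI+\sum_{j<J}w_j(I-P_{H_j,p})$$
is a sum of positive semidefinite self-adjoint operators on $L^2(p)$. Its eigenvalues are thus at least $w_J$. By the Courant–Fischer theorem and Lemma 4, for each $j<J$, at most $4\alpha_j$ of them are smaller than $w_j/2$.

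Every eigenvalue is either at least $w_0/2$, or lies in $[w_{j+1}/2,w_j/2)$ for some $j<J$. Summing their reciprocals gives $\operatorname{tr}(I-K_p)^{-1}\le\Lambda$.

Taking expectations in (5) and using (2) and (4), we bound the regret by
$$\frac{\log k}\eta+\eta T(4\Lambda+10s)\le\frac{\log k}\eta+12\eta T\Lambda=7\sqrt{\Lambda T\log k}.\qquad\blacksquare$$

## 4. Regret analysis under a speed limit

We return to the space $(\mathcal X,\rho)$. The point $Y_t$ now serves as a target, which the learner pursues as fast as it can.

### 4.1 Construction of the strategy

Put $\varepsilon=\Psi/T$. If $\varepsilon=0$, then $\mathcal X$ is a single point. If $\varepsilon\ge1/2$, every strategy has regret at most $2\Psi$. So assume $0<\varepsilon<1/2$.

Let $V$ be a $4\varepsilon$-separated set of maximal size $k=M(4\varepsilon)+1$. Every point is within $4\varepsilon$ of $V$. If $k=1$, resting at the point of $V$ has regret at most $4\Psi$, so assume also $k\ge2$.

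Set $\delta_j=2^{j+1}\varepsilon$ and $c_j=c(\delta_j)$. Let $J$ be the first index $j\ge0$ with $v+\delta_j\ge\operatorname{diam}\mathcal X$, and let $L=J+1$. The graph $H_j$ joins the points of $V$ at distance at most $v+\delta_j$, and its rate is
$$w_j=\frac{\varepsilon}{4Lc_j}.$$
These rates are nonincreasing. The integers $n_j=\lceil\delta_j/v\rceil$ satisfy $1\le n_j\le c_j/(\delta_j\wedge1)\le c_j/(2\varepsilon)$. Hence
$$w\le\sum_jw_jn_j\le\frac18.\tag{6}$$

The learner starts at $X_1=Y_1$. In round $t\ge2$, it moves to $Y_t$ if $\rho(X_{t-1},Y_t)\le v$. Otherwise it takes a step of length $v$ towards $Y_t$, as (G) allows. Define $Q_1=0$ and
$$Q_t=\begin{cases}(Q_{t-1}-v)_+&\text{if }\xi_t=\varnothing,\\ Q_{t-1}+\delta_j&\text{if }\xi_t=j<J,\\ \delta_J&\text{if }\xi_t=J.\end{cases}$$
Since $\rho(X_t,Y_t)=(\rho(X_{t-1},Y_t)-v)_+$, induction gives $\rho(X_t,Y_t)\le Q_t$. We take
$$Z_t=\mathbf 1\{Q_t=0,\ \tau_t>t-s\}.$$
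When $Z_t=1$, the learner is at its target and observes $f_t(Y_t)$, as the procedure requires. Note that $Z_t$ depends only on the levels. Whether an observation is kept therefore does not depend on where it was made.

A path that rests at finitely many points and joins them at maximal speed pays, on each trip, an amount proportional to the squared length divided by the speed. Stéphanovitch et al. (2022) make this computation for Lipschitz curves that approximate an empirical measure. We need a discrete version in which trips may overlap. It follows from a drift argument for the queueing recursion of Lindley (1952).

**Lemma 6.** *For every $t$, $\mathbb P(Q_t>0)\le1/6$ and $\mathbb E[Q_t\wedge1]\le\varepsilon/3$. Moreover, (Z) holds.*

Together with Theorem 5, this controls the regret.

**Proposition 7.** *The strategy above has regret at most $117\,\ell^{3/2}\Psi$.*

### 4.2 Optimality properties

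To cover Section 5 as well, we state the lower bound for a learner that may move anywhere, but whose regret includes fees $\sum_{t\ge2}\gamma(X_{t-1},X_t)$, with $\gamma$ valued in $[0,\infty]$. The speed limit is the case where $\gamma(x,y)$ is zero for $\rho(x,y)\le v$ and infinite otherwise. We write $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[0,1]$.

**Proposition 8.** *Let $n\ge2$ and $0<\varepsilon\le1$. Let $h,\varphi_1,\dots,\varphi_n:\mathcal X\to[0,1]$ be measurable, with $\sum_i\varphi_i\le1$. Suppose there are points $x_i$ with $h(x_i)=0$ and $\varphi_i(x_i)=1$. Assume one of the following:*

*(i) $\varepsilon^2T\le n$;*

*(ii) for some $\theta>0$, $\varepsilon^3T\le40n\theta$ and, for all $x,y$,*
$$\theta\sum_i|\varphi_i(x)-\varphi_i(y)|\le h(x)+h(y)+\gamma(x,y).\tag{7}$$

*Put $\Delta=\varepsilon/(24\ell^{3/2})$. Then every strategy has regret at least $\varepsilon T/(768\,\ell^{3/2})$ on some sequence of the form*
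$$f_t=\operatorname{clip}\Big(a_t+\frac{h-\Delta\varphi_i}4\Big),\qquad a_1,\dots,a_T\in\mathbb R,\quad i\in\{1,\dots,n\}.$$

The offsets $a_t$ come from the multi-scale random walk of Dekel et al. (2014a), which forces the learner to move in order to find $i$. Condition (7) says that every informative move is paid for, by the barrier $h$ or by the fee.

**Proof of Theorem 1.** The upper bound follows from Proposition 7 and the trivial cases that precede it.

For the lower bound, fix $\delta>0$. Given a $\delta$-separated set $\{x_1,\dots,x_n\}$, define
$$\varphi_i(x)=\operatorname{clip}\Big(2-\frac{4\rho(x,x_i)}\delta\Big),\qquad h(x)=1\wedge\min_i\rho(x,x_i).$$
The function $\varphi_i$ equals one on the *core* $\{\rho(\cdot,x_i)\le\delta/4\}$. At each point, at most one $\varphi_i$ is nonzero. If $\varepsilon\le\delta$, then $h$ and $\Delta\varphi_i$ are $1$-Lipschitz, and so are the losses of Proposition 8.

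First take $n=M(\delta)+1$. If $M(\delta)\ge1$, case (i) applies with
$$\varepsilon=\varepsilon_1:=\min\big\{\delta\wedge1,\ \sqrt{M(\delta)/T}\big\}.$$

Next take a $(v+\delta)$-separated set of size $n=M(v+\delta)+1$, and let $\rho(x,y)\le v$. If $x$ and $y$ both lie in cores, they lie in the same one, and the left side of (7) vanishes. Otherwise $h(x)+h(y)\ge(\delta\wedge1)/4$, while
$$\sum_i|\varphi_i(x)-\varphi_i(y)|\le2\min\Big(1,\frac{4v}\delta\Big)\le\frac{10}{1+\delta/v}.$$
Thus (7) holds with $\theta=c(\delta)/40$. If $M(v+\delta)\ge1$, case (ii) applies with
$$\varepsilon=\varepsilon_2:=\min\big\{\delta\wedge1,\ (c(\delta)M(v+\delta)/T)^{1/3}\big\}.$$

In the excluded cases, the corresponding $\varepsilon_1$ or $\varepsilon_2$ is zero. So we always have $R_T^\star\ge(\varepsilon_1+\varepsilon_2)T/(1536\,\ell^{3/2})$. The minimum in (1) is at most $(\varepsilon_1+\varepsilon_2)T$, and taking the supremum over $\delta$ ends the proof. $\blacksquare$

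## 5. Regret analysis with arbitrary switching costs

Consider a set $V$ of $k\ge2$ actions, arbitrary losses in $[0,1]$, and no speed limit. The regret now includes a symmetric fee $\gamma:V\times V\to[0,1]$, with $\gamma(a,a)=0$. Let
$$\Gamma=\max_{U\subseteq V,\ |U|\ge2}\ |U|\min_{a,b\in U,\ a\ne b}\gamma(a,b).$$

**Theorem 9.** *The minimax regret of this game satisfies*
$$R_T^\star\approx\min\big\{T,\ \sqrt{kT}+\Gamma^{1/3}T^{2/3}\big\}.$$

When $\gamma$ is a metric, this is the characterization of Koren et al. (2017b). Theorem 9 also covers fees that are not comparable to any power of a metric, such as a unit fee waived for an arbitrary set of pairs.

## 6. Conclusion

Under a speed limit, the minimax regret is governed at each scale by the packing number and by the loss incurred in transit. This leads to a change of regime at dimension two on the cube, and to the independence number on graphs. The ordinary importance-weighted estimator suffices, provided the actions follow a suitable Markov chain.

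Some questions remain. Our upper and lower bounds differ by a factor of order $\log^3T$. They concern expected regret against an oblivious adversary and a fixed comparator. Finally, Lemma 4 and the eigenvalue count rely on reversibility, so directed graphs and asymmetric fees need another argument.

## References

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In *ICML*, 2012a.

R. Arora, O. Dekel, and A. Tewari. Deterministic MDPs with adversarial rewards and bandit feedback. In *UAI*, 2012b.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R.E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32:48–77, 2002.

N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In *COLT*, 2016.

O. Dekel and E. Hazan. Better rates for any adversarial deterministic MDP. In *ICML*, 2013.

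O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014a.

O. Dekel, E. Hazan, and T. Koren. The blinded bandit: Learning with adaptive feedback. In *NeurIPS*, 2014b.

C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. *arXiv:2611.29438*, 2026.

M. George, S. Jafarpour, and F. Bullo. Markov chains with maximum entropy for robotic surveillance. *IEEE Trans. Automat. Control*, 64, 2019.

R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In *NeurIPS*, 2004.

T. Koren, R. Livni, and Y. Mansour. Bandits with movement costs and adaptive pricing. In *COLT*, 2017a.

T. Koren, R. Livni, and Y. Mansour. Multi-armed bandits with metric movement costs. In *NeurIPS*, 2017b.

D.V. Lindley. The theory of queues with a single server. *Math. Proc. Cambridge Philos. Soc.*, 48:277–289, 1952.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NeurIPS*, 2011.

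R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. *Theoret. Comput. Sci.*, 411, 2010.

R. Patel, P. Agharkar, and F. Bullo. Robotic surveillance and Markov chains with minimal weighted Kemeny constant. *IEEE Trans. Automat. Control*, 60, 2015.

A. Rangi and M. Franceschetti. Online learning with feedback graphs and switching costs. In *AISTATS*, 2019.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35:876–879, 1964.

A. Stéphanovitch, U. Tanielian, B. Cadre, N. Klutchnikoff, and G. Biau. Optimal 1-Wasserstein distance for WGANs. *arXiv:2201.02824*, 2022.

T. Zhang, K. Johansson, and N. Li. Multi-armed bandit learning on a graph. In *CISS*, 2023.

## Appendix A. Proof of Corollary 2

Here $M(r)=\lceil1/r\rceil^d-1$. So $M(r)=0$ for $r\ge1$, and $r^{-d}/2\le M(r)\le(2/r)^d$ for $r<1$. Put
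$$\beta_1=T^{-1/(d+2)},\qquad\beta_2=(vT)^{-1/\max(3,d+1)},\qquad\beta=\beta_1+\beta_2 .$$
By Theorem 1, it suffices to show that $\Psi/T$ is within a universal factor of $1\wedge\beta$.

*Upper bound.* Clearly $\Psi\le T$. Scales $\delta\le2\beta$ contribute at most $2\beta T$ to (1), and scales $\delta\ge1$ contribute nothing. Let $2\beta<\delta<1$. Then $M(\delta)\le\beta^{-d}\le\beta^2T$. With $r=v+\delta$, either $M(r)=0$, or $r<1$ and
$$c(\delta)M(r)\le\frac4v\Big(\frac2r\Big)^{d-2}\le\frac4v\,\beta^{-(d-2)_+}\le4\beta^3T.$$
Hence $\Psi\le3\beta T$.

*Lower bound.* The choice $\delta=\beta_1$ gives $\Psi/T\ge\beta_1/\sqrt2$. The choice $\delta=1/4$ has $M(v+\delta)\ge1$ and $c(\delta)\ge1/(16v)$, so
$$\Psi/T\ge\tfrac14\min\{1,(vT)^{-1/3}\}.$$
This settles the cases $d\le2$ and $vT\le1$.

Suppose then that $d\ge3$ and $\beta_2<1$. If $\beta_2\le2v$, then $\beta_2^{d+2}\le2/T$, so $\beta_2\le2\beta_1$ and the first choice suffices. Otherwise take $\delta=\beta_2-v\ge\beta_2/2$. Then
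$$c(\delta)M(v+\delta)\ge\frac{\beta_2^{2-d}}{4v}=\frac{\beta_2^3T}4,$$
and $\Psi/T\ge\beta_2/2$. $\blacksquare$

## Appendix B. Proof of Corollary 3

Here $v=1$. We have $M(1/2)=k-1$, $M(3/2)=\alpha-1$ and $c(1/2)=3/4$. The choice $\delta=1/2$ in (1) gives the required lower bound on $\Psi$.

For the upper bound, note that $M(\delta)\le k$ and $c(\delta)\le1+\delta$. It is thus enough to prove that $rM(r)\le5(\alpha-1)$ for all $r>1$.

Let $x_1,\dots,x_n$ be $r$-separated, with $n=M(r)+1\ge2$, and put $m=\lfloor r\rfloor$. Their pairwise distances are at least $m+1$. For each $i$, follow a shortest path from $x_i$ to another of these points. Select the vertices of this path whose distance to $x_i$ is even and at most $(m-1)/2$. This selects $m'=\lceil m/4\rceil$ vertices for each $i$.

Two vertices selected for the same $i$ are at distance at least $2$. Two vertices selected for different indices are at distance at least $(m+1)-(m-1)=2$. Therefore $\alpha\ge nm'$. Since $r<m+1\le5m'$, we obtain $rM(r)\le5m'(n-1)\le5(\alpha-1)$. $\blacksquare$

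## Appendix C. Proof of Lemma 4

Let $A$ be the adjacency matrix of $H$ plus the identity. The function
$$x\mapsto\frac12\sum_{a,b}A_{ab}e^{x_a+x_b}-\sum_ap_ax_a$$
is strictly convex on $\mathbb R^V$. It is at least $\sum_a(e^{2x_a}/2-p_ax_a)$, hence coercive. At its minimizer, $z_a=e^{x_a}$ satisfies $z_a(Az)_a=p_a$.

Set $P(a,b)=A_{ab}z_b/(Az)_a$. This is a transition matrix with the required support, and $p_aP(a,b)=A_{ab}z_az_b$ is symmetric. By the inequality $2xy\le x^2+y^2$ and symmetry,
$$\operatorname{tr}(P^2)=\sum_{a,b}\frac{A_{ab}z_az_b}{(Az)_a(Az)_b}\le\sum_{a,b}\frac{A_{ab}z_az_b}{(Az)_a^2}=\sum_a\frac{z_a}{(Az)_a}.$$
Give each vertex $a$ an independent exponential clock of rate $z_a$. It rings before those of all its neighbors with probability $z_a/(Az)_a$. The vertices for which this happens form an independent set, so the last sum is at most $\alpha$. $\blacksquare$

## Appendix D. Proof of Lemma 6

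Let $g$ be either $x\mapsto\mathbf 1\{x>0\}$ or $x\mapsto x\wedge1$. Both are nondecreasing and subadditive on $[0,\infty)$, and vanish at $0$. Define the nondecreasing function
$$\Phi(x)=\sum_{i\ge0}g\big((x-iv)_+\big).$$
Then $\Phi((x-v)_+)=\Phi(x)-g(x)$. In $\Phi(x+\delta_j)$, each of the first $n_j$ terms is at most $g(x)+g(\delta_j)$. The others sum to at most $\Phi(x)$, because $n_jv\ge\delta_j$. Using also $\Phi(\delta_J)\le\Phi(x+\delta_J)$, we get
$$\mathbb E\Phi(Q_{t+1})\le\mathbb E\Phi(Q_t)-\Big(1-w-\sum_jw_jn_j\Big)\mathbb Eg(Q_t)+\sum_jw_jn_jg(\delta_j).$$

The recursion for $Q_t$ is nondecreasing in $Q_{t-1}$, is driven by i.i.d. levels, and starts at $0$. By induction, $Q_{t+1}$ is stochastically larger than $Q_t$, so $\mathbb E\Phi(Q_{t+1})\ge\mathbb E\Phi(Q_t)$. These expectations are finite, and (6) yields
$$\mathbb Eg(Q_t)\le\frac43\sum_jw_jn_jg(\delta_j).$$
For the first choice of $g$, the right side is at most $1/6$. For the second, it is at most $\frac43\sum_jw_jc_j=\varepsilon/3$.

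It remains to check (Z). The value of $Q_t$ is determined by $\tau_t$ and the levels after $\tau_t$, so $Z_t$ is a function of $(\xi_u)_{t-s<u\le t}$. Finally,
$$\pi_t\ge1-\tfrac16-(1-w_J)^s\ge\tfrac56-e^{-2}>\tfrac12.\qquad\blacksquare$$

## Appendix E. Proof of Proposition 7

If $\delta>\varepsilon$, the first entry of the minimum in (1) exceeds $\Psi$, so the second is at most $\Psi=\varepsilon T$. Thus
$$M(\delta)\le\varepsilon^2T\quad\text{and}\quad c(\delta)M(v+\delta)\le\varepsilon^3T\qquad\text{for all }\delta>\varepsilon.\tag{8}$$
In particular $k\le T/4+1\le T$, and $\log k\le\ell$.

We claim that
$$(k-1)c_0\le4\varepsilon^3T.\tag{9}$$
If $2\varepsilon\le v$, then $c_0\le4\varepsilon$ and $k-1\le\varepsilon^2T$. If $2\varepsilon>v$, then $k-1\le M(v+2\varepsilon)$, and (8) applies with $\delta=2\varepsilon$. This proves (9).

For $j<J$, we have $M(v+\delta_j)\ge1$, and independent sets of $H_j$ are $(v+\delta_j)$-separated. Hence $\alpha_j\le2M(v+\delta_j)$. As $c_{j+1}\le4c_j$, inequality (8) gives
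$$c_{j+1}\le4\varepsilon^3T\quad\text{and}\quad\alpha_jc_{j+1}\le8\varepsilon^3T\qquad\text{for }j<J.\tag{10}$$

By (9) if $J=0$, and by (10) otherwise, $c_J\le4\varepsilon^3T$. Since $v\le1$, we have $c_J\ge\delta_J=2^L\varepsilon$. So $2^L\le4\varepsilon^2T\le T$, and $L\le\ell$. Moreover, (9) and (10) give
$$\Lambda=\frac{4L}\varepsilon\Big(2kc_0+8\sum_{j<J}\alpha_jc_{j+1}\Big)\le\frac{4L}\varepsilon(16+64J)\varepsilon^3T\le256L^2\varepsilon^2T.$$

The regret now splits into three parts.

- Since $f_t(X_t)-f_t(Y_t)\le Q_t\wedge1$, lagging behind the target costs at most $\varepsilon T/3$, by Lemma 6.
- The regret of the target against $V$ is at most $112L\varepsilon T\sqrt{\log k}$, by Theorem 5.
- Restricting the comparator to $V$ costs at most $4\varepsilon T$.

Their sum is at most $117\,\ell^{3/2}\varepsilon T$. $\blacksquare$

## Appendix F. Proof of Proposition 8

We bound from below the average regret under random losses. By conditioning on the learner's internal randomness, we may take its strategy to be deterministic.

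*The losses.* For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $\sigma=1/(9\ell)$, $W_0=0$, and $W_t=W_{t^-}+\sigma N_t$, where the $N_t$ are independent standard Gaussians.

For $t\le T$, $W_t$ is a sum of at most $\ell$ increments, one for each nonzero binary digit of $t$. Therefore
$$\mathbb P\Big(\max_{t\le T}|W_t|>\frac14\Big)\le2Te^{-81\ell/32}\le\frac18.\tag{11}$$
Also, the intervals $(t^-,t]$ of a given length are disjoint. So each integer lies in at most $\ell$ of the intervals with $t\le T$.

Put $\varphi_0=0$. For $0\le i\le n$, let $\mathbb P_i$ denote the law of the game with losses
$$f_t=\operatorname{clip}\Big(\frac12+W_t+\frac{h-\Delta\varphi_i}4\Big).$$
Let $O_t$ be the value at $X_t$ before clipping. Then $X_t$ is a function of $O_1,\dots,O_{t-1}$. Define
$$B_t=\sum_{u=1}^th(X_u)+\sum_{u=2}^t\gamma(X_{u-1},X_u),\qquad S=\max\{0\le t\le T:B_t\le\Delta T\}.$$

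*The information gathered up to time $S$.* Let $\mathrm{KL}_i$ be the relative entropy of the law of $(O_1,\dots,O_S)$ under $\mathbb P_0$ with respect to its law under $\mathbb P_i$. Adopt the conventions $O_0=1/2$ and $h(X_0)=\varphi_i(X_0)=0$.

The event $\{S\ge t\}$ is determined by the observations before round $t$. Given these, $O_t$ is Gaussian under $\mathbb P_i$, with variance $\sigma^2$ and mean
$$O_{t^-}+\frac{h(X_t)-h(X_{t^-})}4-\frac\Delta4\big(\varphi_i(X_t)-\varphi_i(X_{t^-})\big).$$
The chain rule gives
$$\mathrm{KL}_i=\frac{\Delta^2}{32\sigma^2}\,\mathbb E_0\sum_{t=1}^S\big(\varphi_i(X_t)-\varphi_i(X_{t^-})\big)^2 .$$
Bound each square by the absolute value, and telescope over $(t^-,t]$. Writing
$$F=\sum_{u=1}^S\sum_{i=1}^n|\varphi_i(X_u)-\varphi_i(X_{u-1})|,$$
we obtain
$$\sum_{i=1}^n\mathrm{KL}_i\le\frac{\Delta^2\ell}{32\sigma^2}\,\mathbb E_0F=\frac1{32}\cdot\frac9{64}\,\varepsilon^2\,\mathbb E_0F .$$

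In case (i), $F\le2T$, so $\varepsilon^2F\le2n$. In case (ii), inequality (7) gives $F\le1+2B_S/\theta\le1+2\Delta T/\theta$, so $\varepsilon^2F\le1+10n/3\le4n$. In both cases, $\sum_i\mathrm{KL}_i\le n/32$.

*The regret.* For $1\le i\le n$, let
$$E_i=\Big\{S=T,\ \sum_{t=1}^T\varphi_i(X_t)>\frac T2\Big\}.$$
These events are determined by $(O_1,\dots,O_S)$. They are disjoint because $\sum_i\varphi_i\le1$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_{i=1}^n\mathbb P_i(E_i)\le\frac1n+\sqrt{\frac1{2n}\sum_{i=1}^n\mathrm{KL}_i}\le\frac58 .$$

Under $\mathbb P_i$ with $i\ge1$, the point $x_i$ minimizes every $f_t$, so the regret is always nonnegative. When $\max_t|W_t|\le1/4$, no clipping occurs and the regret is at least
$$\frac14\Big(B_T+\Delta\sum_{t=1}^T\big(1-\varphi_i(X_t)\big)\Big).$$
Outside $E_i$, this is at least $\Delta T/8$. With $i$ uniform on $\{1,\dots,n\}$, and using (11), the expected regret is therefore at least
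$$\Big(1-\frac58-\frac18\Big)\frac{\Delta T}8=\frac{\varepsilon T}{768\,\ell^{3/2}}.\qquad\blacksquare$$

## Appendix G. Proof of Theorem 9

*Upper bound.* Put $\varepsilon=\sqrt{k/T}+(\Gamma/T)^{1/3}$. If $\varepsilon\ge1$, never moving has regret at most $T$. Assume $\varepsilon<1$, so that $k<T$.

Let $H_j$ join the pairs with fee at most $2^j\varepsilon$. Let $J$ be the first index for which $H_j$ is complete, and let $L=J+1$. If $J\ge1$, then $2^{J-1}\varepsilon<1$, so $2^J<\sqrt{2T}\le T$. In all cases, $L\le\ell$.

Run the procedure of Section 3 with $w_j=2^{-j-1}$ and $Z_t=\mathbf 1\{\tau_t>t-s\}$, and play $X_t=Y_t$. Condition (Z) holds, since $\pi_t\ge1-e^{-2}$.

For $j<J$, we have $\alpha_j\ge2$, and the definition of $\Gamma$ gives $\alpha_j2^j\varepsilon\le\Gamma\le\varepsilon^3T$. Hence
$$\Lambda=4k+32\sum_{j<J}\alpha_j2^j\le32L\varepsilon^2T.$$
The expected fees are at most $T\sum_jw_j2^j\varepsilon=L\varepsilon T/2$. By Theorem 5, the total regret is at most $41\,\ell\,\varepsilon T$.

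*Lower bound.* For a set $U=\{x_1,\dots,x_n\}\subseteq V$, let $\varphi_i$ be the indicator of $x_i$, and let $h$ be the indicator of $V\setminus U$.

With $U=V$, case (i) of Proposition 8 applies with $\varepsilon=1\wedge\sqrt{k/T}$. If $\Gamma>0$, take for $U$ a set attaining $\Gamma$. Then (7) holds with $\theta=\Gamma/(2n)\le1/2$, and case (ii) applies with $\varepsilon=1\wedge(\Gamma/T)^{1/3}$. Averaging the two bounds gives
$$R_T^\star\ge\frac{\min\{T,\ \sqrt{kT}+\Gamma^{1/3}T^{2/3}\}}{1536\,\ell^{3/2}}.\qquad\blacksquare$$
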